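\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Exact orders for FDM and FEM null controllers]{Exact Convergence Orders for FDM and FEM Null Controllers of a Structurally Damped Square Plate Controlled on One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a hinged, structurally damped square plate, with damping constant $0<\rho<2$, which is steered to rest by a bending moment on one edge. We determine how fast the discrete null controllers of minimal $L^2$ norm converge. For each nonzero initial state, the following holds for all terminal times outside a discrete set. On uniform grids, the semidiscrete five-point finite difference method (FDM) has order exactly $2/3$, except that its error is $o(h^{2/3})$ when $\rho=1$. The semidiscrete bilinear finite element method (FEM) has order exactly $1/2$. We compute both leading constants. With backward Euler steps $\tau\sim rh^2$, FDM is the more accurate method if $r<\rho/12$, and FEM if $r>\rho/12$. We also prove that $1/2$ is an order barrier. In continuous time and with $n$ unknowns per direction, no convergent tensor-product Galerkin discretization of the Laplacian, and no centered difference scheme of higher order, yields an error $o(n^{-1/2})$, with or without penalization.
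\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Structural damping was proposed by Chen and Russell \cite{CR} to describe elastic bodies whose modes decay at a rate proportional to their frequency. A plate damped in this way generates an analytic semigroup, and the natural steering problem is null controllability. Among the controls which bring a given state to rest at time $T$, there is one of least $L^2$ norm. It defines the minimal energy function. It is also the control that one usually tries to compute, by discretizing the plate and solving the same minimization problem for the discrete system.

When the control acts on the whole plate, the minimal energy blows up like $T^{-3/2}$ as $T\to0$ \cite{AL,Tr}. Geredeli, Givens and Zytoon \cite{GGZ} constructed finite difference null controllers which obey this bound uniformly in the mesh, as finite element controllers were known to do, and implemented both with the backward Euler method. They asked which of the two methods better approximates the infinite dimensional controller. Their experiments favored each method in one respect. To settle a question of this kind one needs exact orders of convergence.

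For parabolic systems controlled on part of the domain or of its boundary, the numerical theory has concentrated on uniform bounds. L\'opez and Zuazua \cite{LZ} proved uniform null controllability, and convergence of the controls, for the finite difference heat equation on an interval. Uniformly bounded controls with a small terminal error were obtained in much greater generality in \cite{LT,BHL}, and recently for finite elements on graded meshes by L\"u and Wang \cite{LW}. These results give no order of convergence of the controls as $h\to0$. Orders are known for waves \cite{EZ}, where smooth data have smooth controls. In the parabolic case the minimal norm controller comes from an extremely singular adjoint state and oscillates violently near $t=T$ \cite{MiZ,MuZ}. The usual remedies change the minimization problem \cite{FM,MuZ}. We know of no published result which gives the exact order of convergence of minimal norm boundary null controllers, even for the heat equation on an interval.

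In this paper we answer the question of \cite{GGZ} for the minimal norm controller of a square plate, with $0<\rho<2$ and with the control moved to one edge. The lower bounds below require that the minimal energy of the initial state have nonzero derivative in $T$. For a nonzero state, this excludes only a discrete set of times. The main novelties are:

\medskip
\textbf{(i) Exact error asymptotics.} On a uniform grid, and with time step $0\le\tau=O(h^2)$, each scheme computes the controller for a \emph{shifted terminal time} $T+\delta$, where
\[
\delta=-\frac{2\pi\tau}{h}\quad\text{(five-point FDM)},\qquad
\delta=\frac{\pi\rho h}{3}-\frac{2\pi\tau}{h}\quad\text{(bilinear FEM)}.
\]
Relative to that controller, the error is $O(h^2)$ in the energy and $O(h^{2/3})$ in $L^2$. We compute the coefficient of $h^{2/3}$ (Theorem \ref{thm:main}).

\medskip
\textbf{(ii) FEM versus FDM.} Both schemes are second order accurate for the PDE. Nevertheless, in continuous time the FDM controllers have order $2/3$ (with a smaller error if $\rho=1$), and the FEM controllers only $1/2$. The energy error is $O(h^2)$ for FDM and of exact order $h$ for FEM. With backward Euler steps, the ranking of the methods is reversed at $\tau/h^2=\rho/12$ (Corollary \ref{cor:compare}).

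\medskip
\textbf{(iii) An order barrier.} A better finite element space does not help. In continuous time, every convergent tensor-product Galerkin discretization of the Dirichlet Laplacian with $n$ unknowns per direction has error at least $cn^{-1/2}$. This includes elements of any degree, graded tensor meshes, splines and spectral methods, as well as penalized or filtered controllers. The same bound holds for centered differences of every order higher than two (Theorem \ref{thm:barrier}). The five-point scheme is therefore asymptotically more accurate than all of these methods.

\medskip
We use the moment method \cite{FR} and the classical description of spans of exponentials by Blaschke products and Cauchy matrices \cite{Sch}. A Blaschke product with many remote zeros acts as a time delay. Koike and Laheurte \cite{KL} recently used this fact to solve the Coron--Guerrero problem. Here the delay is produced by the mesh-scale eigenvalues of the scheme, and it cancels for the five-point formula.

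\medskip
\textbf{Plan of the Paper.} The rest of this section describes the model. Section 2 gives a formula for minimal norm controllers which is valid in both continuous and discrete time. In Section 3 we introduce the FDM and FEM schemes, prove the error asymptotics and compare the methods. Section 4 contains the order barrier, and Section 5 our conclusions.

\medskip
Norms without a subscript are $L^2$ norms, and $\|\cdot\|_1$ is the $\ell^1$ norm. The positive constants $C,c$ do not depend on the discretization parameters or on the Fourier indices. They are uniform for $T$ in compact subsets of $(0,\infty)$.

Let $\Omega=(0,\pi)^2$, $\Gamma_0=\{0\}\times(0,\pi)$ and $0<\rho<2$. We consider
\begin{subequations}\label{plate}
\begin{alignat}{2}
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t&=0 &&\quad\text{on }\Omega\times(0,T),\\
\omega=0,\quad -\Delta\omega&=u\,\mathbf 1_{\Gamma_0} &&\quad\text{on }\partial\Omega\times(0,T).
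\end{alignat}
\end{subequations}
As in \cite{GGZ}, we use the variables $v=-\Delta\omega$ and $w=\omega_t$, with real initial data $Y_0=[v(0),w(0)]\in L^2(\Omega)\times L^2(\Omega)$. Put
\[
\phi_j(x)=\sqrt{2/\pi}\,\sin jx,\qquad \lambda_{jk}=j^2+k^2,\qquad b_j=\phi_j'(0).
\]
Expand $v,w$ in the basis $\phi_j(x)\phi_k(y)$, and $u$ in the basis $\phi_k(y)$. By Green's formula, \eqref{plate} means that
\begin{equation}\label{modal}
v_{jk}'=\lambda_{jk}w_{jk},\qquad w_{jk}'=-\lambda_{jk}(v_{jk}+\rho w_{jk})+b_ju_k .
\end{equation}

\textbf{NC:} \textit{Given $T>0$ and $Y_0$, find $u\in L^2((0,T)\times\Gamma_0)$ for which $v(T)=w(T)=0$.}

\medskip
This problem is solvable \cite{Ha,Mi}, as will also follow from Proposition \ref{prop:cont}. We denote its solution of minimal norm by $u_T$, and we extend every control by zero after its terminal time. Set
\[
J(T)=\|u_T\|^2,\qquad \kappa=-J'(T),\qquad \mathcal E_{min}(T)=\sup_{\|Y_0\|=1}\|u_T\|.
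\]
Some restriction on $\rho$ is necessary. For $\rho=5/2$, the modes $(j,k)=(2,4)$ and $(8,4)$ share the decay rate $40$ and the input $u_4$, so \textbf{NC} fails for some data. See \cite{AE} for such resonances in beams.

\section{\textbf{Preliminaries}}

Write $\rho=2\cos\theta$ with $0<\theta<\pi/2$, and let
\[
a=e^{i\theta},\qquad \Lambda_k=\{a^{\pm1}\lambda_{jk}: j\ge1\}.
\]
For $\mu=a^{\pm1}\lambda_{jk}$ we abbreviate $\lambda=|\mu|=\lambda_{jk}$. By \eqref{modal}, the function $f=w_{jk}+a^{\mp1}v_{jk}$ solves $f'=-\mu f+b_ju_k$. Hence \textbf{NC} is equivalent to the moment problems
\begin{equation}\label{moment}
\int_0^Tu_k(t)e^{\mu t}\,dt=g_\mu:=-\frac{w_{jk}(0)+a^{\mp1}v_{jk}(0)}{b_j},\qquad \mu\in\Lambda_k,\quad k\ge1.
\end{equation}
A solution which lies in the closed span of the exponentials is the solution of minimal norm, and it is real. In all proofs we assume $\|Y_0\|\le1$, so that $|g_\mu|\le C$.

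\subsection{Finite moment problems}
Let $\tau\ge0$. If $\tau>0$, we assume $T=m\tau$ with $m\in\mathbb N$ and put
\begin{gather*}
e_\zeta(t)=(1+\tau\zeta)^{l-1}\quad\text{for }(l-1)\tau<t\le l\tau,\quad l\in\mathbb Z,\\
\Pi(\zeta)=(1+\tau\zeta)^m,\qquad \zeta(\xi)=(e^{i\tau\xi}-1)/\tau .
\end{gather*}
If $\tau=0$, we put $e_\zeta(t)=e^{\zeta t}$, $\Pi(\zeta)=e^{T\zeta}$ and $\zeta(\xi)=i\xi$. The involution $\zeta^*=-\zeta/(1+\tau\zeta)$ agrees with complex conjugation on the curve $\zeta(\xi)$, $\xi\in\bbR$. For a finite set $\Lambda\subset\{\re\mu>0\}$ which is closed under conjugation, define
\begin{equation}\label{defs}
\begin{gathered}
G(\mu,\zeta)=\frac1{\mu+\zeta+\tau\mu\zeta},\qquad
\Theta(\zeta)=\prod_{\mu\in\Lambda}(\mu-\zeta)G(\mu,\zeta),\qquad \Phi=\Pi\Theta,\\
d_\mu=1/\Phi'(\mu),\qquad K=\big(d_\mu G(\mu,\mu')\big)_{\mu,\mu'\in\Lambda}.
\end{gathered}
\end{equation}
We have
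\begin{equation}\label{star}
(\mu-\zeta^*)(1+\tau\zeta)G(\mu,\zeta)=1,\qquad (1+\tau\zeta)(1+\tau\zeta^*)=1 .
\end{equation}
Consequently $\Theta(\zeta)\Theta(\zeta^*)=1$ and $|\Phi(\zeta(\xi))|=1$. Also,
\begin{equation}\label{Gbound}
|G(\mu,\mu')|\le 1/\re(\mu+\mu').
\end{equation}
For $\tau>0$ this follows from $\tau/G(\mu,\mu')=(1+\tau\mu)(1+\tau\mu')-1$.

\begin{lemma}\label{lem:finite}
For $\bq=(q_\mu)\in\mathbb C^\Lambda$, let
\begin{equation}\label{UR}
U=\mathbf 1_{\{t<T\}}\sum_\mu (K\bq)_\mu e_\mu,\qquad R(\zeta)=\sum_\mu\frac{q_\mu}{\zeta-\mu}.
\end{equation}
Then, with $\zeta=\zeta(\xi)$,
\begin{equation}\label{identities}
\int_\bbR Ue^{i\xi t}\,dt=\frac{\zeta}{i\xi}\,\Phi(\zeta)R(\zeta),\qquad
d_\mu\int_0^TUe_\mu\,dt=\big((I-K^2)\bq\big)_\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $\mu'\in\Lambda$, the rational function $\Theta(\zeta)/(\zeta-\mu')$ vanishes at infinity, and its poles are the simple poles $\mu^*$, $\mu\in\Lambda$. Near $\mu^*$ we have $1/\Theta(\zeta)=\Theta(\zeta^*)\sim\Theta'(\mu)(\zeta^*-\mu)$. By \eqref{star}, the partial fraction expansion is therefore
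\[
\frac{\Theta(\zeta)}{\zeta-\mu'}=\sum_\mu\frac{G(\mu,\mu')G(\mu,\zeta)}{\Theta'(\mu)}.
\]
For $\zeta\in\Lambda$ or $\zeta=\zeta(\xi)$, direct integration gives
\[
\int_{-\infty}^Te_\mu e_\zeta\,dt=\Pi(\mu)\Pi(\zeta)G(\mu,\zeta),\qquad
\int_{-\infty}^0e_\mu e_\zeta\,dt=G(\mu,\zeta).
\]
Thus $\int Ue_\zeta\,dt=(\Phi R)(\zeta)$. The first identity follows, since the mean of $e^{i\xi t}$ over a time step is $\frac{\zeta}{i\xi}e_\zeta$. Taking $\zeta=\mu$ gives $d_\mu\int_{-\infty}^TUe_\mu\,dt=q_\mu$. We subtract $d_\mu\int_{-\infty}^0Ue_\mu\,dt=(K^2\bq)_\mu$ to obtain the second identity.
\end{proof}

\subsection{The controller of the plate}
We now use \eqref{defs} with $\tau=0$ and the infinite set $\Lambda_k$, adding a subscript $k$ where needed. Let
\[
p(\sigma)=\prod_{j\ge1}\Big(1-\frac\sigma{j^2}\Big)=\frac{\sin\pi\sqrt\sigma}{\pi\sqrt\sigma},\qquad
P(z)=p(az-k^2)\,p(\bar az-k^2).
\]
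Then
\begin{equation}\label{PhiCont}
\Phi_k(z)=e^{Tz}\frac{P(z)}{P(-z)},\qquad d_\mu=e^{-T\mu}\frac{P(-\mu)}{P'(\mu)}.
\end{equation}

\begin{proposition}\label{prop:cont}
The operator $I-K^2$ is invertible on $\ell^1(\Lambda_k)$, with $\|(I-K^2)^{-1}\|\le C$. Let $\bq=(I-K^2)^{-1}(d_\mu g_\mu)_\mu$, define $U_k,R_k$ by \eqref{UR}, and put $\gamma_k=\sum_\mu q_\mu\in\bbR$.

\textup{(a)} The function $U_k$ belongs to $L^2(\bbR)$, is analytic for $t<T$, and satisfies \eqref{identities}. Moreover, $u_T=\sum_kU_k\phi_k$ for $t>0$, and
\begin{equation}\label{qbound}
|d_\mu|+|q_\mu|+|(K\bq)_\mu|\le Ce^{-c\lambda},\qquad
\int_0^TU_k^2\,dt=\sum_\mu(K\bq)_\mu g_\mu .
\end{equation}

\textup{(b)} The function $J$ is real analytic, $\kappa=\sum_k\gamma_k^2$, and
\begin{equation}\label{pyth}
\|u_{T'}-u_T\|^2=|J(T')-J(T)|\qquad(T,T'>0).
\end{equation}

\textup{(c)} For each $Y_0\ne0$, we have $\kappa>0$ for all $T$ outside a discrete subset of $(0,\infty)$. For each $T$, we have $\kappa>0$ for all $Y_0$ outside a proper closed subspace.
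\end{proposition}

\begin{proof}
\textbf{Step 1: Bounds.} For any finite or infinite sequence $x_j\ge cj^2$,
\begin{equation}\label{prod}
\Big|\prod_j\Big(1-\frac\sigma{x_j}\Big)\Big|\le e^{C\sqrt{|\sigma|}},\qquad
\Big|\prod_j\Big(1-\frac\sigma{x_j}\Big)\Big|\ge e^{-C\sqrt{|\sigma|}}\quad\text{if }|\arg\sigma|\ge2\theta.
\end{equation}
Indeed, each factor has modulus at most $1+C|\sigma|/j^2$, and in the sector it has modulus at least $\exp(-C\min\{1,|\sigma|/j^2\})$. For $\mu=a\lambda$ we have
\begin{equation}\label{Pprime}
P'(\mu)=\bar a\,p'(j^2)\,p(a^2\lambda-k^2),\qquad |p'(j^2)|=\frac1{2j^2},\qquad \arg(a^2\lambda-k^2)\ge2\theta .
\end{equation}
The case $\mu=\bar a\lambda$ is the conjugate one. Hence
\begin{equation}\label{dbound}
|d_\mu|\le e^{-T\re\mu+C\sqrt\lambda}\le Ce^{-c\lambda},\qquad |(K\bq)_\mu|\le C|d_\mu|\,\|\bq\|_1 .
\end{equation}
In particular, $K$ is compact on $\ell^1(\Lambda_k)$ and $\|K\|\le Ce^{-ck^2}$.

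\smallskip
\noindent\textbf{Step 2: Proof of (a).} Take any $\bq\in\ell^1(\Lambda_k)$. Apply Lemma \ref{lem:finite} to the exponents with $j\le N$, and mark the resulting objects by a superscript $N$. The omitted Blaschke factors have modulus less than one in the right half-plane. Thus $|d^N_\mu|\le|d_\mu|$, and $d_\mu^N\to d_\mu$. By dominated convergence, $\Phi^NR^N\to\Phi R$ in $L^2(i\bbR)$. By \eqref{dbound}, the sums $U^N$ converge locally uniformly in a complex neighborhood of $(-\infty,T)$. So $U^N\to U$ in $L^2(\bbR)$, the function $U$ is analytic for $t<T$, and \eqref{identities} holds. We also have $q_\mu=d_\mu\int_{-\infty}^TUe_\mu\,dt$.

Suppose that $\bq=K^2\bq$. On $(0,T)$, the function $U$ then lies in the closed span of the exponentials and is orthogonal to it. It vanishes there, hence everywhere by analyticity, and so $\bq=0$. By the Fredholm alternative, $I-K^2$ is invertible. The inverse is uniformly bounded, because $K$ is continuous in $T$ and $\|K\|\to0$ as $k\to\infty$.

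For the vector $\bq$ in the statement, \eqref{identities} shows that $U_k$ solves \eqref{moment}. It is therefore the solution of minimal norm. The bound in \eqref{qbound} follows from $q_\mu=d_\mu g_\mu+(K^2\bq)_\mu$. The energy formula follows by letting $N\to\infty$ in $\int_0^TU_k^NU_k\,dt=\sum_\mu(K^N\bq^N)_\mu g_\mu$. Since $|i\xi-\mu|\ge c(|\xi|+\lambda)$, we also obtain
\begin{equation}\label{Rbound}
|R_k(i\xi)|\le\frac{Ce^{-ck^2}}{k^2+|\xi|},\qquad
\Big|R_k(i\xi)-\frac{\gamma_k}{i\xi}\Big|\le\frac{Ce^{-ck^2}}{|\xi|(1+|\xi|)} .
\end{equation}
In particular, $\sum_k\|U_k\|<\infty$.

\smallskip
\noindent\textbf{Step 3: Proof of (b).} The bound $|d_\mu|\le Ce^{-c\lambda}$ persists for complex $T$ near any positive time. So $K$ and $\bq$ are holomorphic there, on a neighborhood independent of $k$, and $J$ is analytic by \eqref{qbound}. If $T'>T$, then $u_T$ is also a null controller for the time $T'$. Thus $u_T-u_{T'}\perp u_{T'}$, which is \eqref{pyth}.

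When $T$ is replaced by $T+\varepsilon$, the vectors $\bq$ and $K\bq$ change by $O(\varepsilon e^{-ck^2})$ in $\ell^1$. The restriction of $U_k$ to $t<0$ changes by the same amount in $L^2$, and $\Phi_k(i\xi)$ is multiplied by $e^{i\varepsilon\xi}$. By Plancherel's theorem,
\[
\|u_{T+\varepsilon}-u_T\|=\Big(\sum_k\frac1{2\pi}\int_\bbR|e^{i\varepsilon\xi}-1|^2|R_k(i\xi)|^2d\xi\Big)^{1/2}+O(\varepsilon).
\]
Substitute $X=\varepsilon\xi$, and use \eqref{Rbound} and $\int_\bbR|e^{iX}-1|^2X^{-2}dX=2\pi$. The sum equals $\varepsilon\sum_k\gamma_k^2+o(\varepsilon)$ as $\varepsilon\downarrow0$. Now \eqref{pyth} gives $\kappa=\sum_k\gamma_k^2$.

\smallskip
\noindent\textbf{Step 4: Proof of (c).} If $Y_0\ne0$, then $J>0$, while $J(T)\to0$ as $T\to\infty$ by \eqref{dbound} and the energy formula. So the analytic function $J'$ has isolated zeros. For fixed $T$, the number $\gamma_1$ is a nonzero bounded linear functional of $(d_\mu g_\mu)\in\ell^1(\Lambda_1)$. As $Y_0$ varies, these vectors span a dense subspace of $\ell^1(\Lambda_1)$. Hence $Y_0\mapsto\gamma_1$ is a nonzero bounded linear functional.
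\end{proof}

\section{\textbf{The FDM and FEM Approximation Schemes}}

Let $h=\pi/(n+1)$, and let $D$ be the $n\times n$ matrix $h^{-2}\operatorname{tridiag}(-1,2,-1)$. For $\beta\in\{0,1/6\}$, set
\[
M=I-\beta h^2D,\qquad A_h=M^{-1}D\otimes I+I\otimes M^{-1}D,\qquad B_h\mathbf u=h^{-2}(M^{-2}\mathbf e_1)\otimes\mathbf u,
\]
where $\mathbf e_1$ is the first coordinate vector. The semidiscrete scheme is
\begin{equation}\label{scheme}
\mathbf v'=A_h\mathbf w,\qquad \mathbf w'=-A_h(\mathbf v+\rho\mathbf w)+B_h\mathbf u,\qquad \mathbf u(t)\in\bbR^n .
\end{equation}
For $\beta=0$, this is the five-point \textbf{FDM} scheme of \cite{GGZ}, with the values $\mathbf u$ assigned to $v$ on $\Gamma_0$.

For $\beta=1/6$, it is the mixed bilinear \textbf{FEM} scheme. Indeed, let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise bilinear functions on the grid. That scheme seeks $\omega_h\in V_h$, $w_h=\omega_h'$, and a piecewise bilinear $v_h$ with boundary values $\mathbf u\mathbf 1_{\Gamma_0}$, such that
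\[
(v_h,\psi)=(\nabla\omega_h,\nabla\psi),\qquad (w_h',\psi)=-(\nabla v_h+\rho\nabla w_h,\nabla\psi)\qquad\forall\psi\in V_h .
\]
With $\mathbf v=A_h\omega_h$, the interior values of $v_h$ are $\mathbf v-\beta(M^{-1}\mathbf e_1)\otimes\mathbf u$. Eliminating them gives \eqref{scheme}.

For $\tau>0$ we apply the backward Euler method to \eqref{scheme}, with $m=T/\tau$ steps and a control which is constant on each step. The value $\tau=0$ denotes \eqref{scheme} itself. Discrete controls are extended in $y$ by piecewise linear interpolation $I_h$. We write $u^h_T$ for the control of minimal $L^2$ norm which steers the discrete system exactly to zero at time $T$.

Expand grid functions in the sampled sines $\phi_j\phi_k$, $1\le j,k\le n$. Then \eqref{scheme} takes the form \eqref{modal}, with $\lambda_{jk}$ and $b_j$ replaced by $\nu_j+\nu_k$ and $b_j^h$, where
\begin{equation}\label{eig}
\ell_j=\frac4{h^2}\sin^2\frac{jh}2,\qquad \nu_j=\frac{\ell_j}{1-\beta h^2\ell_j},\qquad b_j^h=\frac{\phi_j(h)}{h(1-\beta h^2\ell_j)^2}.
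\end{equation}
We assume that the coefficients of the discrete initial state satisfy
\begin{equation}\label{data}
|v^h_{jk}(0)-v_{jk}(0)|+|w^h_{jk}(0)-w_{jk}(0)|\le Ch^2\lambda_{jk}\|Y_0\|.
\end{equation}
This holds for the truncated sine series of $Y_0$. It also holds for the $L^2$ projection onto $V_h$, since the $I_h\phi_j$ are orthogonal, $\|I_h\phi_j\|^2=1-h^2\ell_j/6$, and $\|I_h\phi_j-\phi_j\|\le Ch^2j^2$.

\begin{theorem}\label{thm:main}
Let $0<\rho<2$, $\beta\in\{0,1/6\}$ and $0\le\tau\le r_0h^2$ for a fixed $r_0$. Assume \eqref{data}, and put
\[
\delta=2\pi\Big(\beta\rho h-\frac\tau h\Big).
\]
\textup{(a)} For small $h$, the controller $u_T^h$ exists and satisfies
\begin{equation}\label{mainbounds}
\big|\,\|u_T^h\|^2-J(T+\delta)\big|\le Ch^2\|Y_0\|^2,\qquad \|u_T^h-u_{T+\delta}\|\le Ch^{2/3}\|Y_0\|,
\end{equation}
uniformly for $T$ in compact subsets of $(0,\infty)$. In particular,
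\[
\sup_{\|Y_0\|=1}\|u^h_T\|=\mathcal E_{min}(T+\delta)+O(h^2).
\]
\textup{(b)} If $T$ and $Y_0$ are fixed and $\tau/h^2\to r$ as $h\to0$, then
\begin{equation}\label{mainlimit}
\frac{\|u_T^h-u_{T+\delta}\|^2}{h^{4/3}}\longrightarrow\frac{\Gamma(1/3)}\pi\,|\alpha|^{2/3}\kappa,\qquad
\alpha=\frac{\pi\sqrt{4+2\rho}}{24}\big(6r+(1-12\beta)(\rho-1)\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\le n$. To $\mu=a^{\pm1}\lambda_{jk}$ with $j\le n$ we associate $\mu_h=a^{\pm1}(\nu_j+\nu_k)$. By \eqref{eig},
\begin{equation}\label{muclose}
4j^2/\pi^2\le\nu_j\le3j^2,\qquad |\nu_j-j^2|\le Ch^2j^4,\qquad |\mu_h-\mu|\le Ch^2\lambda^2 .
\end{equation}
A backward Euler step for the modal variable reads $(1+\tau\mu_h)f^l=f^{l-1}+\tau b_j^hu_k^l$. So for every $\tau\ge0$ the discrete null controllers are characterized by
\[
\int_0^Tu_ke_{\mu_h}\,dt=g^h_\mu,
\]
where $g_\mu^h$ is defined as in \eqref{moment} from the discrete data and $b_j^h$. We have $b_j^h\ge c$ and $|1/b_j^h-1/b_j|\le Ch^2j^2$. Hence $|g_\mu^h-g_\mu|\le Ch^2\lambda$.

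A superscript $h$ marks the objects \eqref{defs} for the $2n$ exponents $\mu_h$, the step $\tau$ and the time $T$. We index them by $\mu\in\Lambda_k$, and extend vectors and matrices by zero for $j>n$. Objects without this superscript are those of Proposition \ref{prop:cont} \emph{for the time $T+\delta$}.

\smallskip
\noindent\textbf{Step 1: The characteristic polynomial.} Put
\[
p_h(\sigma)=\prod_{j\le n}(1-\sigma/\nu_j),\qquad P_h(z)=p_h(az-\nu_k)\,p_h(\bar az-\nu_k).
\]
By \eqref{star},
\begin{equation}\label{PhiDisc}
\Phi^h_k(\zeta)=\frac{\Pi(\zeta)}{(1+\tau\zeta)^{2n}}\,\frac{P_h(\zeta)}{P_h(\zeta^*)},\qquad
d^h_\mu=\frac{(1+\tau\mu_h)^{2n}}{\Pi(\mu_h)}\,\frac{P_h(\mu_h^*)}{P_h'(\mu_h)} .
\end{equation}
The quotient $\sin\pi\eta/\sin h\eta$ is a polynomial of degree $n$ in $4h^{-2}\sin^2(h\eta/2)$, with roots $\ell_1,\dots,\ell_n$. Since $1/\nu_j=1/\ell_j-\beta h^2$, it follows that
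\begin{equation}\label{cheb}
p_h(\sigma)=(1+\beta h^2\sigma)^n\,\frac{h\eta}{\sin h\eta}\,p(\eta^2),\qquad\text{where}\quad
\frac4{h^2}\sin^2\frac{h\eta}2=\frac\sigma{1+\beta h^2\sigma}.
\end{equation}
Recall that $nh=\pi-h$. When $h^2|\sigma|$ is small, Taylor expansion in \eqref{cheb} gives
\begin{equation}\label{expand}
\begin{aligned}
p_h(\sigma)&=\exp\big(\pi\beta h\sigma+O(h^2|\sigma|+h^3|\sigma|^2)\big)\,p(\eta^2),\\
\eta^2&=\sigma+\tfrac{1-12\beta}{12}h^2\sigma^2+O(h^4|\sigma|^3).
\end{aligned}
\end{equation}
Differentiating \eqref{cheb} at $\eta=j$ gives, for every $j\le n$,
\begin{equation}\label{deriv}
p_h'(\nu_j)=(1+\beta h^2\nu_j)^{n-2}\Big(\frac{jh}{\sin jh}\Big)^2p'(j^2).
\end{equation}

\smallskip
\noindent\textbf{Step 2: The time shift.} We claim that
\begin{equation}\label{dclose}
|d_\mu^h-d_\mu|\le Ch^2e^{-c\lambda},\qquad\mu\in\Lambda_k .
\end{equation}
We have $|\mu_h^*|\le|\mu_h|$, and $|p_h'(\nu_j)|\ge1/(2j^2)$ by \eqref{deriv}. So \eqref{prod} and the analogue of \eqref{Pprime} give
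\[
|P_h(\mu_h^*)|+|P_h'(\mu_h)|^{-1}\le e^{C\sqrt\lambda}.
\]
The prefactor of $d_\mu^h$ in \eqref{PhiDisc} has modulus at most $e^{-c\lambda}$, because $\tau|\mu_h|\le C$ and $2n\tau\le T/2$ for small $h$. Hence $|d_\mu^h|\le Ce^{-c\lambda}$. This proves \eqref{dclose} for $\lambda>h^{-1/2}$, after decreasing $c$.

For $\lambda\le h^{-1/2}$ we have $\mu_h^*=-\mu+O(h^2\lambda^2)$. By \eqref{muclose}, \eqref{expand} and \eqref{deriv}, and since $a+\bar a=\rho$,
\begin{align*}
P_h(\mu_h^*)&=e^{\pi\beta h(-\rho\mu-2k^2)}\big(P(-\mu)+O(h^2e^{C\sqrt\lambda})\big),\\
P_h'(\mu_h)&=e^{\pi\beta h(\rho\mu-2k^2)}\big(P'(\mu)+O(h^2e^{C\sqrt\lambda})\big),\\
(1+\tau\mu_h)^{2n}/\Pi(\mu_h)&=e^{-(T-2\pi\tau/h)\mu}\big(1+O(h^2\lambda^2)\big).
\end{align*}
Both $|P'(\mu)|$ and $|P_h'(\mu_h)|$ are at least $e^{-C\sqrt\lambda}$. Therefore
\[
d_\mu^h=e^{-(T+\delta)\mu}\Big(\frac{P(-\mu)}{P'(\mu)}+O(h^2e^{C\sqrt\lambda})\Big),
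\]
and \eqref{dclose} follows from \eqref{PhiCont}.

\smallskip
\noindent\textbf{Step 3: The energy.} By \eqref{Gbound}, the numbers $G^h(\mu_h,\mu_h')$ and $G(\mu,\mu')$ are $O((\lambda+\lambda')^{-1})$. By \eqref{muclose}, their reciprocals differ by $O(h^2(\lambda+\lambda')^2)$. So they differ by $O(h^2)$. If one of the two indices has $j>n$, then $G(\mu,\mu')$ is itself $O(h^2)$. Together with \eqref{dclose}, this gives
\[
\|K^h-K\|\le Ch^2e^{-ck^2}\quad\text{on }\ell^1(\Lambda_k).
\]
Thus $I-(K^h)^2$ is invertible for small $h$, uniformly in $k\le n$. The vector $\bq^h=(I-(K^h)^2)^{-1}(d^h_\mu g^h_\mu)_\mu$ is supported in $j\le n$ and satisfies
\begin{equation}\label{qclose}
\|\bq^h-\bq\|_1+\|K^h\bq^h-K\bq\|_1\le Ch^2e^{-ck^2}.
\end{equation}
Define $U_k^h,R_k^h$ from $\bq^h$ by \eqref{UR}. By Lemma \ref{lem:finite}, $U_k^h$ is the minimal norm solution of the discrete moment problem, and
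\[
\int_0^T(U_k^h)^2dt=\sum_\mu(K^h\bq^h)_\mu g_\mu^h .
\]
Since the $I_h\phi_k$ are orthogonal, $u_T^h=\sum_{k\le n}U^h_kI_h\phi_k$ for $t>0$. Now \eqref{qbound} and \eqref{qclose} give the first bound in \eqref{mainbounds}. Here and below, replacing $I_h\phi_k$ by $\phi_k$ and discarding the modes $k>n$ of $u_{T+\delta}$ costs $O(h^2)$.

\smallskip
\noindent\textbf{Step 4: The remaining phase error.} Write $\zeta=\zeta(\xi)$ and $S=k^2+|\xi|$. We claim that
\begin{equation}\label{phase}
|\Phi_k^h(\zeta)-\Phi_k(i\xi)|\le C\min\{1,h^2S^{3/2}\},\qquad\xi\in\bbR .
\end{equation}
Under the assumptions of (b), we also claim that, for fixed $k$ and $X>0$,
\begin{equation}\label{phaselimit}
\Phi_k^h(\zeta)/\Phi_k(i\xi)\longrightarrow\exp(\pm i\alpha X^{3/2})\qquad\text{for }\xi=\pm Xh^{-4/3}.
\end{equation}
Both functions are unimodular, and they are conjugated when $\xi$ changes sign. So we may assume that $\xi>0$ and $S\le h^{-3/2}$.

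The points $\sigma_\pm=a^{\pm1}i\xi-k^2$ satisfy $|\sigma_\pm|\asymp S$ and $|\arg\sigma_\pm|\ge\pi/2-\theta$. Let $\tilde\sigma_\pm$ be the value of $\eta^2$ in \eqref{expand} for $\sigma=a^{\pm1}\zeta-\nu_k$. Since $\zeta=i\xi-\tau\xi^2/2+O(\tau^2\xi^3)$, we have $\tilde\sigma_\pm-\sigma_\pm=O(h^2S^2)=o(S)$. The segment from $\sigma_\pm$ to $\tilde\sigma_\pm$ therefore stays in a closed sector which avoids the positive axis. On this segment,
\begin{equation}\label{logder}
\frac{p'(\sigma)}{p(\sigma)}=-\frac{\pi}{2\sqrt{-\sigma}}+O(S^{-1}).
\end{equation}
Now divide \eqref{PhiDisc} by \eqref{PhiCont}, using $\zeta^*=\bar\zeta$ and \eqref{expand}. The factors $e^{\pi\beta h\sigma}$ contribute the phase $2\pi\beta\rho h\im\zeta$. The time factors contribute $-(2n\tau+\delta)\xi=-(2\pi\beta\rho h-2\tau)\xi$. These cancel up to $O(h^2S+h^3S^2)$. Hence $\Phi_k^h(\zeta)/\Phi_k(i\xi)=e^{i\varphi}$, where
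\[
\varphi=2\im\sum_\pm\int_{\sigma_\pm}^{\tilde\sigma_\pm}\frac{p'}p\,d\sigma+O(h^2S+h^3S^2).
\]
By \eqref{logder}, $\varphi=O(h^2S^{3/2})$. This proves \eqref{phase}.

For fixed $k$ and $\xi=Xh^{-4/3}$, the remainder tends to zero, and
\begin{align*}
\tilde\sigma_\pm-\sigma_\pm&=-h^2\xi^2\Big(\frac r2e^{\pm i\theta}+\frac{1-12\beta}{12}e^{\pm2i\theta}+o(1)\Big),\\
(-\sigma_\pm)^{-1/2}&=\xi^{-1/2}e^{i(\pi/4\mp\theta/2)}(1+o(1)).
\end{align*}
Therefore
\[
\varphi\longrightarrow\sqrt2\,\pi X^{3/2}\Big(\frac r2\cos\frac\theta2+\frac{1-12\beta}{12}\cos\frac{3\theta}2\Big).
\]
This is $\alpha X^{3/2}$, because $\cos\frac\theta2=\frac12\sqrt{2+\rho}$ and $\cos\frac{3\theta}2=(\rho-1)\cos\frac\theta2$.

\smallskip
\noindent\textbf{Step 5: The $L^2$ error.} For $j\le n$, put
\[
H_\mu^h(\xi)=\frac{\zeta}{i\xi(\zeta-\mu_h)},\qquad H_\mu(\xi)=\frac1{i\xi-\mu}.
\]
Since $\re\zeta\le0$, we have $|\zeta-\mu_h|\ge c(1+|\zeta|)$. So both functions are bounded by $C/(1+|\xi|)$. For $\tau|\xi|\le\pi$ we have $|\zeta|\ge2|\xi|/\pi$, and then
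\[
|H_\mu^h-H_\mu|=\frac{|\mu_h-\mu\zeta/(i\xi)|}{|\zeta-\mu_h|\,|i\xi-\mu|}\le\frac{Ch^2\lambda^2}{1+|\xi|}.
\]
The range $\tau|\xi|>\pi$ contributes $O(\sqrt\tau)$ to the $L^2$ norm. Thus $\|H_\mu^h-H_\mu\|\le Ch\lambda^2$. By \eqref{star}, the Fourier transforms of $\mathbf 1_{\{t<0\}}e_{\mu_h}$ and $\mathbf 1_{\{t<0\}}e^{\mu t}$ are $-H^h_\mu(-\xi)$ and $-H_\mu(-\xi)$. It now follows from \eqref{qbound} and \eqref{qclose} that
\[
\Big\|\frac\zeta{i\xi}R_k^h(\zeta)-R_k(i\xi)\Big\|_{L^2(\bbR)}+\|U_k^h-U_k\|_{L^2(-\infty,0)}\le Che^{-ck^2}.
\]
By \eqref{identities} and Plancherel's theorem,
\[
\|u_T^h-u_{T+\delta}\|=\Big(\sum_{k\le n}\frac1{2\pi}\int_\bbR|\Phi_k^h(\zeta)-\Phi_k(i\xi)|^2|R_k(i\xi)|^2d\xi\Big)^{1/2}+O(h).
\]
By \eqref{Rbound} and \eqref{phase}, the integrand is at most $Ce^{-ck^2}\min\{S^{-2},h^4S\}$. Its integral is at most $Ce^{-ck^2}h^{4/3}$, which completes the proof of (a).

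For (b), substitute $\xi=Xh^{-4/3}$. By \eqref{phaselimit}, \eqref{Rbound}, the continuity of $\gamma_k$ in $T$ and dominated convergence, the sum divided by $h^{4/3}$ tends to
\[
\frac{2\kappa}{\pi}\int_0^\infty\frac{1-\cos(\alpha X^{3/2})}{X^2}\,dX
=\frac{4\kappa}{3\pi}|\alpha|^{2/3}\int_0^\infty\frac{1-\cos s}{s^{5/3}}\,ds .
\]
The last integral equals $\frac34\Gamma(1/3)$, and \eqref{mainlimit} follows.
\end{proof}

We can now compare the two methods at the true terminal time.

\begin{corollary}\label{cor:compare}
In the setting of Theorem \ref{thm:main}, fix $T$ and $Y_0$ with $\kappa>0$.

\textup{(a)} For the semidiscrete FDM, $\|u_T^h\|^2=\|u_T\|^2+O(h^2)$ and
\[
\|u^h_T-u_T\|^2=\frac{\Gamma(1/3)}\pi\Big(\frac{\pi\sqrt{4+2\rho}\;|\rho-1|}{24}\Big)^{2/3}\kappa\,h^{4/3}+o(h^{4/3}).
\]

\textup{(b)} For the semidiscrete FEM, $\|u_T^h\|^2=\|u_T\|^2-\frac{\pi\rho\kappa}3h+O(h^2)$ and
\[
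\|u^h_T-u_T\|^2=\frac{\pi\rho\kappa}3\,h+O(h^{7/6}).
\]

\textup{(c)} If $\tau/h^2\to r$, then $h^{-1}\|u_T^h-u_T\|^2\to2\pi\kappa|\beta\rho-r|$. Hence, for small $h$, FDM is more accurate than FEM if $r<\rho/12$, and less accurate if $r>\rho/12$.
\end{corollary}

\begin{proof}
In (a) we have $\delta=0$, so Theorem \ref{thm:main} applies directly. In general, $\delta=O(h)$ and $J(T+\delta)=J(T)-\kappa\delta+O(h^2)$. By \eqref{pyth}, \eqref{mainbounds} and the triangle inequality,
\[
\|u_T^h-u_T\|=\sqrt{\kappa|\delta|}+O(h^{2/3}).
\]
This gives (b) and (c).
\end{proof}

\begin{remark}\label{rem:repair}
Theorem \ref{thm:main} also shows how to repair the FEM controller. One may solve the semidiscrete problem with terminal time $T-\pi\rho h/3$ and then switch the control off. Alternatively, one may use backward Euler steps with $\tau=\rho h^2/6+O(h^3)$. In both cases the distance to $u_T$ becomes $O(h^{2/3})$, and the energy error becomes $O(h^2)$.
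\end{remark}

\section{\textbf{An Order Barrier for Galerkin and Higher Order Schemes}}

In this section time is continuous. We keep $h=\pi/(n+1)$ and the numbers $\ell_j$ of \eqref{eig}. We replace $M^{-1}D$ by another $n$-dimensional approximation of $-d^2/dx^2$, with eigenvalues $\nu_1,\dots,\nu_n$ and real eigenfunctions $\psi_1^n,\dots,\psi^n_n$ which are orthonormal in $L^2(0,\pi)$. We assume:

\medskip
\noindent\textbf{(H1)} For each fixed $j$, $\nu_j\to j^2$ and $\psi_j^n\to\phi_j$ in $L^2(0,\pi)$ as $n\to\infty$.

\noindent\textbf{(H2)} $\nu_j\ge\ell_j+h^2\ell_j^2/12$ for $1\le j\le n$.

\medskip
\noindent To see what this covers, use the power series of $\arcsin^2$ to write
\begin{equation}\label{arcsin}
j^2=\sum_{l\ge1}\frac{2h^{2l-2}\ell_j^{\,l}}{l^2\binom{2l}l}=\ell_j+\frac{h^2\ell_j^2}{12}+\cdots .
\end{equation}
Let $V_n\subset H^1_0(0,\pi)$ be \emph{any} spaces of dimension $n$ such that each element of $H_0^1(0,\pi)$ is a limit of elements of $V_n$. The Ritz values and vectors converge, and $\nu_j\ge j^2$ by the min-max principle. So the Galerkin method on $V_n\otimes V_n$ satisfies (H1) and (H2). For the centered difference scheme of order $2N\ge4$, with odd reflection at the boundary, $\nu_j$ is the $N$-th partial sum of \eqref{arcsin}. Again (H1) and (H2) hold, with $\psi_j^n=I_h\phi_j/\|I_h\phi_j\|$.

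Define
\[
\mathcal U_n=\operatorname{span}\big\{\exp\big(a^{\pm1}(\nu_j+\nu_k)t\big)\,\psi_k^n(y):1\le j,k\le n\big\}\subset L^2((0,T)\times\Gamma_0).
\]
Suppose that the control operator has the form $\mathbf u\mapsto\mathbf b\otimes\mathbf u$, for any vector $\mathbf b$. Then the terminal state depends on the control only through its orthogonal projection onto $\mathcal U_n$. Hence $\mathcal U_n$ contains every controller obtained by minimizing $\|u\|^2$ with a constraint or a penalty on the state at time $T$, whatever the discrete initial data.

\begin{theorem}\label{thm:barrier}
Let $0<\rho<2$, and fix $T$ and $Y_0$ with $\kappa>0$. If \textup{(H1)} and \textup{(H2)} hold, then
\[
\liminf_{n\to\infty}\ \sqrt n\,\operatorname{dist}(u_T,\mathcal U_n)>0 .
\]
\end{theorem}

\begin{proof}
Fix $k$ with $\gamma_k\ne0$. Constants may now depend on $k$ and $Y_0$. Suppose that, along a subsequence, there are $f_n\in\mathcal U_n$ with $\|f_n-u_T\|=o(n^{-1/2})$. For $s>0$, put
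\[
F_n(s)=(f_n(T-s),\psi_k^n),\qquad W_n(s)=\sum_{l\ge1}(\phi_l,\psi_k^n)\,U_l(T-s).
\]
Here $F_n$ is an exponential sum, and so it is defined for all $s>0$. We have
\begin{equation}\label{contra}
\|F_n-W_n\|_{L^2(0,T)}=o(n^{-1/2}),\qquad W_n\to U_k(T-\cdot)\ \text{ in }L^2(0,\infty).
\end{equation}
We will construct a test function which annihilates $F_n$ and whose pairing with $W_n$ is too large for \eqref{contra} to hold. Let $\mathcal L$ denote the Laplace transform in $s$. By \eqref{identities}, the transform of $U_l(T-\cdot)$ is $\Theta_lR_l$.

\smallskip
\noindent\textbf{Step 1: The phase defect has a sign.} Let $x_j=\ell_j+\ell_k$, $x_j'=\nu_j+\nu_k$ and
\[
B_n(z)=\prod_{j\le n}\prod_\pm\frac{a^{\pm1}x_j'-z}{a^{\pm1}x_j'+z}.
\]
The same product with $x_j$ in place of $x_j'$ is the function $\Theta_k^h$ of the semidiscrete FDM. At $z=i\xi$, the pair of factors belonging to $x>0$ equals $e^{-i\vartheta(\xi/x)}$, where $\vartheta(0)=0$ and
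\[
\vartheta'(X)=\frac{2\rho(1+X^2)}{(1-X^2)^2+\rho^2X^2}\asymp\frac1{1+X^2}.
\]
Thus $\Theta_k^h(i\xi)/B_n(i\xi)=e^{-i\Psi(\xi)}$ with $\Psi$ odd. Since $x_j'\ge x_j$,
\begin{equation}\label{Psi}
\Psi(\xi)=\sum_{j\le n}\big(\vartheta(\xi/x_j)-\vartheta(\xi/x_j')\big)\asymp\xi\sum_{j\le n}\int_{x_j}^{x_j'}\frac{dx}{x^2+\xi^2}\qquad(\xi>0).
\end{equation}
This has three consequences.
\begin{itemize}
\item The quotient $\Psi(\xi)/\xi$ is comparable to a positive decreasing function of $\xi>0$.
\item We have $\Psi(\xi)\le\epsilon_n\xi$, where $\epsilon_n=C\sum_j(1/x_j-1/x_j')$. By (H1) and dominated convergence, $\epsilon_n\to0$.
\item For $j\ge n/2$ we have $x_j\le Cn^2$ and, by (H2), $x_j'-x_j\ge cn^2$. So $\Psi(\xi)\ge c\xi/n$ for $0<\xi\le n^2$.
\end{itemize}
For large $n$ there is therefore a first point $\xi_n>0$ with $\Psi(\xi_n)=1$, and
\begin{equation}\label{xin}
\xi_n\to\infty,\qquad\xi_n\le Cn,\qquad \sin\Psi(\xi)\ge c_1\xi/\xi_n\quad(0<\xi\le\xi_n),
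\end{equation}
where $c_1\in(0,1)$ is independent of $n$. Put $\varepsilon=\sqrt{c_1}$ and $L=\varepsilon\xi_n$. Our test function is the real function $\chi_n$ defined by
\[
\mathcal L\chi_n(z)=\frac{B_n(z)}{z+L}.
\]
It has norm $(2L)^{-1/2}$. Since $B_n$ vanishes at the exponents of $F_n$, we have $\int_0^\infty F_n\chi_n\,ds=0$.

\smallskip
\noindent\textbf{Step 2: The range $s>T$.} We show that
\begin{equation}\label{tails}
\|\chi_n\|_{L^2(T,\infty)}\le C/L,\qquad \|F_n-W_n\|_{L^2(T,\infty)}\to0 .
\end{equation}
Let $\mathcal C$ be the curve $\re z=-c_2(1+|\im z|)$. If $c_2>0$ is small, then $|z+\mu|\ge c(|z|+|\mu|)$ on and to the right of $\mathcal C$, whenever $|\arg\mu|\le\theta$ and $|\mu|\ge1/2$. In that region,
\[
|B_n(z)|\le\prod_j(1+C|z|/j^2)^2\le e^{C\sqrt{|z|}},\qquad |z+L|\ge cL.
\]
Moving the Laplace inversion contour to $\mathcal C$ gives $|\chi_n(s)|\le CL^{-1}e^{-c_2s}$ for $s\ge T$. This is the first claim.

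The rational function $\mathcal LF_n/B_n$ vanishes at infinity and has no poles in $\re z\le0$. On the imaginary axis it has the same modulus as $\mathcal LF_n$. By Cauchy's formula, it is bounded on $\mathcal C$ by $C\|F_n\|_{L^2(0,\infty)}$. Inversion along $\mathcal C$ then shows that the functions $F_n/\|F_n\|_{L^2(0,\infty)}$ are locally uniformly bounded in the sector $|\im s|<c_2\re s/2$, and are bounded by $Ce^{-c_2s}$ for $s\ge T$.

Suppose that $\|F_n\|_{L^2(0,\infty)}\to\infty$ along a subsequence. By \eqref{contra}, the normalized functions tend to zero in $L^2(0,T)$. By Montel's theorem and the exponential bound, they also tend to zero in $L^2(T,\infty)$, which is impossible. So the norms are bounded, and the $F_n$ form a normal family. Every limit agrees with the analytic function $U_k(T-\cdot)$ on $(0,T)$, and hence on $(0,\infty)$. Dominated convergence gives the second claim.

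Set $I_n=\int_0^\infty W_n\chi_n\,ds=\int_0^\infty(W_n-F_n)\chi_n\,ds$. By \eqref{contra}, \eqref{tails} and $L\le Cn$,
\begin{equation}\label{upper}
I_n=o(n^{-1/2}L^{-1/2})+o(1/L)=o(1/L).
\end{equation}

\smallskip
\noindent\textbf{Step 3: The main term of $I_n$.} On the imaginary axis, write $\mathcal LW_n=\Theta_kQ_n$, where
\[
Q_n=\sum_l(\phi_l,\psi^n_k)\frac{\Theta_l}{\Theta_k}R_l,\qquad |Q_n(i\xi)|\le\frac C{1+|\xi|}.
\]
By Plancherel's theorem,
\[
I_n=\frac1{2\pi}\int_\bbR\frac{\Theta_kQ_n}{B_n}(i\xi)\,\frac{d\xi}{L-i\xi}.
\]
We make three replacements in this integral, each with an error $o(1/L)$.

First, replace $\Theta_k$ by $\Theta_k^h$. By \eqref{phase} with $\beta=\tau=0$, we have $\|(\Theta_k-\Theta^h_k)Q_n\|\le Cn^{-2/3}$. The error is thus $O(n^{-2/3}L^{-1/2})$.

Second, replace $Q_n$ by $\varsigma_nR_k$, where $\varsigma_n=\sum_l(\phi_l,\psi_k^n)\gamma_l/\gamma_k\to1$. The computation \eqref{Psi}, applied to the sequences $j^2+k^2$ and $j^2+l^2$, gives
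\[
|\Theta_l(i\xi)/\Theta_k(i\xi)-1|\le C|l^2-k^2|\sum_j\frac{|\xi|}{j^4+\xi^2}\le C|l^2-k^2|\,|\xi|^{-1/2}.
\]
Together with \eqref{Rbound}, this shows that
\[
\Big|\frac{\Theta_l}{\Theta_k}R_l-\frac{\gamma_l}{\gamma_k}R_k\Big|(i\xi)\le\frac{Ce^{-cl^2}}{(1+|\xi|)^{3/2}} .
\]
The left side vanishes for $l=k$, and $(\phi_l,\psi_k^n)\to0$ for $l\ne k$. Hence $Q_n-\varsigma_nR_k\to0$ in $L^1(i\bbR)$, as required.

Third, $\int_\bbR R_k(i\xi)(L-i\xi)^{-1}d\xi=0$ by Cauchy's theorem in the left half-plane. We may therefore replace $e^{-i\Psi}R_k$ by $(e^{-i\Psi}-1)\gamma_k/(i\xi)$. By \eqref{Rbound}, the error is at most
\[
\frac CL\int_\bbR\frac{\min\{2,\epsilon_n|\xi|\}}{|\xi|(1+|\xi|)}\,d\xi=o(1/L).
\]
Combining the contributions of $\xi$ and $-\xi$, we arrive at
\begin{equation}\label{mainterm}
I_n=-\frac{\varsigma_n\gamma_k}\pi\int_0^\infty\frac{(L/\xi)\sin\Psi(\xi)+1-\cos\Psi(\xi)}{L^2+\xi^2}\,d\xi+o(1/L).
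\end{equation}

\smallskip
\noindent\textbf{Step 4: Positivity.} By \eqref{xin}, the numerator in \eqref{mainterm} is at least $c_1\varepsilon=\varepsilon^3$ on $(0,\xi_n)$. This interval contains $(0,L)$, so it contributes at least $\varepsilon^3/(2L)$ to the integral. For $\xi>\xi_n$, the numerator is at least
\[
1-\sqrt{1+L^2/\xi^2}\ge-\frac{L^2}{2\xi^2}.
\]
This range contributes at least $-L^2/(6\xi_n^3)=-\varepsilon^3/(6L)$. Therefore
\[
\liminf_{n\to\infty} L|I_n|\ge\frac{|\gamma_k|\varepsilon^3}{3\pi}>0,
\]
which contradicts \eqref{upper}.
\end{proof}

By Corollary \ref{cor:compare}(b), the exponent $1/2$ in Theorem \ref{thm:barrier} is attained by bilinear elements. The repaired controllers of Remark \ref{rem:repair} do not lie in $\mathcal U_n$, so the barrier does not apply to them.

\section{\textbf{Conclusion}}

For the edge-controlled square plate with $0<\rho<2$, the accuracy of a scheme for the PDE does not determine the accuracy of its minimal norm null controller. The mesh-scale eigenvalues shift the terminal time, and a shift $\delta$ produces an error $\sqrt{\kappa|\delta|}$ to leading order. This shift vanishes for the semidiscrete five-point scheme. When $\kappa>0$, that scheme is asymptotically more accurate than every semidiscrete method satisfying (H1) and (H2).

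The proofs rely on separation of variables. They do not cover unstructured triangulations such as those in the experiments of \cite{GGZ}, controls on interior subdomains, or $\rho\ge2$.

\end{document}
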